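# When Repeat Consumption Finds the Best Items

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the hybrid model of Anderson, Kumar, Tomkins and Vassilvitskii, a user repeats a past item with probability proportional to a recency weight times the item's quality. We ask whether this rule leads the user to good items when new items with independent random qualities arrive at a constant rate.

For weights of order $i^{-\alpha}$ with $1<\alpha<2$, it does so for every quality distribution. Once a constant number of items of quality at least $x$ are expected to have arrived, the expected fraction of steps spent repeating items worse than $x$ by more than a constant factor is small. The constants do not depend on how rare the good items are, and the factor tends to one as the novelty rate tends to zero.

For $\alpha>2$ no constant factor suffices. If qualities are bounded away from zero and have an exponential moment, the quality consumed then remains tight for all time. At $\alpha=2$ factors close to one are unattainable, and the case of large factors remains open.

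**Keywords:** repeat consumption; recency; quality; copying process; long-range percolation

## 1. INTRODUCTION

Someone who tries a new restaurant now and then will eventually walk into an excellent one. Whether the discovery lasts is less clear. A few weeks of eating elsewhere can push it out of mind, and its place may go to a slightly worse restaurant, which is later displaced in the same way. New discoveries improve a person's habits while forgetting erodes them. This paper asks which effect prevails.

Anderson et al. [2] found that repeat consumption is well described by a *hybrid model*, in which the item $e$ consumed $i$ steps ago is chosen with probability proportional to $w_i\,s(e)$. Here $w_i$ is a recency weight and $s(e)$ is a quality score. Their theorems concern recency alone, with neither qualities nor new items. We study the hybrid rule together with novelty: each step is a new item with probability $\varepsilon$, and new items draw their qualities independently from a distribution $\nu$.

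**Long memory.** Suppose $w_i\asymp i^{-\alpha}$ with $1<\alpha<2$. We show that over the first $n$ steps, the user mostly repeats items within a constant factor of the best item met in the first $\Theta(n)$ steps. The constants depend on the weights and the error tolerance, but not on $\nu$, $\varepsilon$ or the starting history. The factor can be brought arbitrarily close to one by taking $\varepsilon$ small, again uniformly in $\nu$.

This happens even though the weights are summable, so that most of the user's attention rests on a bounded number of recent steps. The five consumption datasets for which [2] reports a fit have exponents between 1.01 and 1.95. Those fits also have an exponential cutoff, which we discuss in Section 3.2.

**Short memory.** For $\alpha>2$ the guarantee fails at every novelty rate. Suppose, for example, that qualities are one plus a standard exponential variable. A typical repeat among the first $n$ steps then has quality of order $\log n$ when $1<\alpha<2$, and of order one when $\alpha>2$.

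**The approach.** The main difficulty is that the model is not monotone: improving a mediocre item makes it a stronger rival to the best one. The model is, however, monotone under changes that raise items above a common ceiling. We use this to show that the best items spread by directed percolation over a background process that does not depend on them.

We know almost nothing about this background. We therefore prove a percolation lemma that holds on an *arbitrary* set of times, and this is where the condition $\alpha<2$ first enters.

## 2. RELATED WORK

**Copying with recency.** Anderson et al. [2] study when the recency model tips to a single item. Chierichetti, Kumar and Tomkins [8] prove convergence of item frequencies for exponents below 1 and tipping for exponents above 2. Benson, Kumar and Tomkins [3] study item lifetimes in a richer model of consumption. Copying with a memory kernel and equal qualities also appears in [6, 12, 18]. We know of no earlier guarantee on the quality consumed under the hybrid rule with summable weights.

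**Selection with novelty.** In Kingman's deterministic model of selection and mutation [14], mass can accumulate at the top of the fitness range. The same condensation occurs in preferential attachment with fitness and in reinforced branching processes [5, 7, 9]. In those models each choice averages over a large population. Here a single recent step carries a fixed share of the recency weight, and the outcome depends on its tail. Aging and fitness are combined in [11], in branching processes whose individuals reproduce independently.

The comparison in Lemma 4 is a pathwise relative of the monotonicity used to analyze Kingman's model. The graph $\mathcal A_K$ below is a version of the ancestral selection graph of Krone and Neuhauser [15].

**Long-range percolation.** The role of the exponent 2 in one-dimensional percolation was established by Newman and Schulman [17] and by Aizenman and Newman [1]. See also [4, 10], the oriented model in [16], and the recent isoperimetric criterion in [13]. Lemma 5 follows the multiscale method of [17], with an arbitrary set in place of independently retained sites. Theorem 3(b) is in the spirit of [1]. Our proofs are self-contained.

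## 3. THE CONSUMPTION MODEL

### 3.1 Description of the model

Fix weights $w_i\ge0$ with $w_1>0$ and $\sum_{i\ge1}w_i=1$. Fix also a novelty rate $\varepsilon\in(0,1)$ and a distribution $\nu$ on $(0,\infty)$. The user starts with a finite, nonempty history of items of positive quality, ending at time 0. Let $q_t$ be the quality of the item consumed at time $t$, and set $q_t=0$ before the history begins.

With probability $\varepsilon$, step $t\ge1$ is *novel*: the user consumes a new item whose quality is drawn from $\nu$. Otherwise it is a *repeat*: the user copies position $j<t$ with probability
$$\frac{w_{t-j}\,q_j}{\sum_{l<t}w_{t-l}\,q_l}.$$

We write $[n]=\{1,\dots,n\}$ and
$$T(i)=\sum_{l>i}w_l,\qquad M(n)=\sum_{i=0}^{n-1}T(i)=\sum_{i\ge1}\min(i,n)\,w_i.$$
Note that $M(n)=o(n)$. We measure performance by the number of poor repeats,
$$L_n(y)=\#\{t\in[n]: t\text{ is a repeat and }q_t\le y\}.$$

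### 3.2 Results

**THEOREM 1.** *Let $1<\alpha<2$ and $\eta>0$. In each of the two settings below, the bound*
$$\mathbb E\,L_n(x/K)\le\eta n\qquad\text{whenever}\qquad \varepsilon\,\nu([x,\infty))\,n\ge C \tag{1}$$
*holds for every $\nu$, every history and every $x>0$.*

*(a) The weights satisfy $w_i\ge c\,i^{-\alpha}$ for all $i\le n$, where $c>0$, and $\varepsilon$ is arbitrary. The constants $K$ and $C$ depend only on $\alpha,c,\eta$.*

*(b) The weights satisfy $w_i\asymp i^{-\alpha}$, the factor $K>1$ is arbitrary, and $\varepsilon\le\varepsilon_0$. The constants $\varepsilon_0>0$ and $C$ depend only on $w,K,\eta$.*

The horizon in (1) is optimal up to the constant $C$. If $\varepsilon\nu([x,\infty))n\le\frac12$, then with probability at least $\frac12$ no new item of quality at least $x$ has appeared.

Let $Q_m$ be the highest quality among the items introduced in steps $1,\dots,m$, or 0 if there are none.

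**COROLLARY 2.** *(a) If the hypotheses of (1) hold for one value of $n$, in either setting, then almost surely $\limsup_{N}L_N(x/K)/N\le\eta$.*

*Suppose now that $w_i\ge c\,i^{-\alpha}$ for all $i$, with $1<\alpha<2$.*

*(b) If $\nu$ has unbounded support, then almost surely $L_n(y)/n\to0$ for every $y$.*

*(c) There are $K$ and $b>0$, depending only on $\alpha,c,\eta$, such that $\mathbb E\,L_n(Q_{\lfloor bn\rfloor}/K)\le2\eta n$ for all $n$.*

PROOF. (a) Theorem 1 is uniform in the history. It therefore bounds the conditional expected count in each successive block of $n$ steps, and Azuma's inequality gives the claim.

(b) Apply (a) with $x=Ky$, and let $\eta\to0$.

(c) Take $K,C$ from Theorem 1(a), let $b=\eta/C$, and write $Q=Q_{\lfloor bn\rfloor}$. If $\varepsilon n\le C$, then $\Pr[Q>0]\le\eta$. Otherwise let $x$ be the largest number with $\varepsilon\nu([x,\infty))n\ge C$. Then $\Pr[Q>x]\le bn\,\varepsilon\nu((x,\infty))\le\eta$, and (1) covers the event $Q\le x$. □

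The next theorem shows that long memory is needed.

**THEOREM 3.** *Let $\varepsilon\in(0,1)$ be arbitrary.*

*(a) Suppose that $\sum_i i\,w_i<\infty$, that all qualities are at least 1, and that $\int e^{bq}\,d\nu(q)<\infty$ for some $b>0$. Then*
$$\lim_{y\to\infty}\ \sup_n\ \frac1n\,\mathbb E\,\#\{t\in[n]:q_t\ge y\}=0.$$

*(b) Suppose that $\kappa=\limsup_n M(n)/\log n$ is finite, and let $x>1$ satisfy $2(x-1)\kappa<1$. Let the history have quality 1, and let $\nu$ put mass $\delta$ on $x$ and mass $1-\delta$ on 1. Then for some $C'=C'(w,\varepsilon,x)$ and all $n$,*
$$\mathbb E\,L_n(1)\ge(1-\varepsilon-C'\delta)\,n.$$

If $w_i=o(i^{-2})$, then $\kappa=0$ and every $x$ is allowed. In that case no $K$ satisfies (1) for any $\eta<1-\varepsilon$. If $w_i\asymp i^{-2}$, then (1) fails in the same way for all $K$ close to 1. Thus, among summable power laws, the conclusion of Theorem 1(b) holds exactly when $\alpha<2$.

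**Exponential cutoff.** The weights fitted in [2] have the form $w_i\propto(i+\gamma)^{-\alpha}e^{-\beta i}$. For $1<\alpha<2$ they satisfy the hypothesis of Theorem 1(a) whenever $n\le1/\beta$, with $c$ independent of $\beta$. By Corollary 2(a), the long-run guarantee holds for every $x$ with $\varepsilon\nu([x,\infty))\ge2C\beta$. By Theorem 3(b), it fails for sufficiently rare items.

## 4. LONG MEMORY

### 4.1 A race and its background

For integers $j<t$, let $V_{t,j}$ be independent exponential variables of rate $w_{t-j}$, with $V_{t,j}=\infty$ if the rate is zero. We realize a repeat at time $t$ by copying the position $j$ that minimizes $V_{t,j}/q_j$. This gives the correct law, and the minimizer is almost surely unique.

Let $V_t^*=\min_{j<t}V_{t,j}$, and let $J_t^*$ be the position attaining it. Then $V_t^*$ is exponential of rate 1, and $\Pr[J_t^*=t-i]=w_i$. For $K>1$, define the directed graph $\mathcal A_K$ on $\mathbb Z$ by
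$$t\to j\quad\text{if}\quad V_{t,j}\le K\,V_t^*.$$
This graph depends on neither $\nu$ nor $\varepsilon$. In any directed graph, we say that $t$ *reaches* $u$ if there is a directed path from $t$ to $u$, possibly of length zero.

Fix $x$ with $h=\varepsilon\nu([x,\infty))>0$. The *background* $(q'_t)$ is a hybrid process driven by the same variables $V_{t,j}$, with three changes:

- its history has qualities $\min(q_j,x)$;
- its novelty rate is $(\varepsilon-h)/(1-h)$;
- its new qualities are drawn from $\nu$ conditioned on $(0,x)$.

In particular, $q'_t\le x$ always.

Independently of all this, declare each $t\ge1$ a *seed* with probability $h$. We build the real process as follows. At a seed, it consumes a new item with quality drawn from $\nu$ conditioned on $[x,\infty)$. At any other step that is novel in the background, it consumes the same new item as the background. At the remaining steps it repeats, running the race with its own qualities. This process has the law described in Section 3.1.

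For a background repeat $t$, let $R_t=\min_jV_{t,j}/q'_j$, attained at $J_t$. Define the *influence graph* $\mathcal I$ on $[n]$ by
$$t\to j\quad\text{if $t$ is a background repeat and } V_{t,j}\le xR_t.$$
Let $\mathcal B$ be the $\sigma$-field generated by the background's novel steps, their qualities, and the pairs $(J_t,R_t)$.

**LEMMA 4.** *Almost surely the following hold.*

*(i) If $q_t<x$, then $q_t=q'_t$.*

*(ii) If $t$ reaches a seed in $\mathcal I$, then $q_t\ge x$.*

*(iii) Given $\mathcal B$, the arrows of $\mathcal I$ are independent of one another and of the seeds. For a background repeat $t$, the arrow $t\to j$ has conditional probability at least $1-\exp(-R_t(x-q'_j)w_{t-j})$.*

*(iv) If $t\in[n]$ is a background repeat with $q'_t\le y<x$, then $R_t\ge V_t^*/y$. Hence every arrow of $\mathcal A_{x/y}$ from $t$ into $[n]$ belongs to $\mathcal I$.*

PROOF. We prove (i) by induction on $t$. Only real repeats need an argument. Since $q'_j\le x$, the induction hypothesis gives $q_j\ge q'_j$ for all $j<t$. Let $J$ win the real race, and suppose $q_J<x$. Then for every $j<t$,
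$$V_{t,J}/q'_J=V_{t,J}/q_J\le V_{t,j}/q_j\le V_{t,j}/q'_j.$$
So $J=J_t$ and $q_t=q'_t$.

For (ii), it suffices to show that $t\to j$ and $q_j\ge x$ imply $q_t\ge x$. Suppose instead that $q_t<x$. Then $t$ is a real repeat whose winner $J$ differs from $j$, and we have just seen that $V_{t,J}/q_J=R_t$. But $R_t\ge V_{t,j}/x\ge V_{t,j}/q_j$, which contradicts the uniqueness of the winner.

For (iii), the arrow $t\to J_t$ is always present if $J_t\ge1$. Condition on the background before time $t$ and on $(J_t,R_t)$. By memorylessness, the variables $V_{t,j}-R_tq'_j$ for $j\ne J_t$ are independent exponentials of rates $w_{t-j}$. The later background depends on the race at time $t$ only through $J_t$. The same description therefore holds given $\mathcal B$, independently over $t$. The seeds are independent by construction.

Finally, (iv) follows from $R_t=V_{t,J_t}/q'_t$. □

### 4.2 Percolation on an arbitrary set

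Consider a random graph on $[n]$ whose arrows are independent and point from larger to smaller vertices. Let $G\subseteq[n]$ be any fixed set such that
$$\Pr[t\to j]\ge1-\exp\big(-\lambda(t-j)^{-\alpha}\big)\qquad\text{for all }j<t\text{ in }G. \tag{2}$$
Let each vertex be a seed with probability $h$, independently of the other vertices and of the graph.

Given parameters $p$ and $D$, call $v\in G$ *anchored* if it reaches at least $pD$ vertices of $G\cap[v-D,v]$ and is reached from at least $pD$ vertices of $G\cap[v,v+D]$.

**LEMMA 5.** *Let $1<\alpha<2$ and $\lambda,p,\delta>0$. There are integers $D$ and $C$, depending only on these four numbers, such that if $hn\ge C$, the expected number of anchored vertices that reach no seed is at most $\delta n$.*

PROOF. Put $\sigma=(2-\alpha)/9$, and take $D$ large enough that $pD\ge D^{1-\sigma}$. Since $n\ge C$, we may assume that $n$ is large in terms of $D$. Let $m\ge1$ be the largest integer with $D^{(1+\sigma)^m}\le n$. Set $D_k=D^{(1+\sigma)^k}$ for $0\le k<m$, and set $D_m=n$. Then
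$$D_k^{1+\sigma}\le D_{k+1}\le D_k^{1+3\sigma}.$$

We construct sets $A_0\supseteq\dots\supseteq A_{m-1}$ with two properties:

- $A_k$ is determined by the arrows of length at most $D_k$.
- Every $v\in A_k$ reaches at least $D_k^{1-\sigma}$ vertices of $G\cap[v-D_k,v]$, and is reached from at least as many vertices of $G\cap[v,v+D_k]$.

Paths are monotone, so whether $v$ reaches $u$ depends only on arrows of length at most $v-u$. We may therefore take $A_0$ to be the set of anchored vertices.

*Removing broken pairs.* Call a pair $u<v$ in $A_k$ *broken* if $3D_k<v-u\le D_{k+1}$ and $v$ does not reach $u$. Condition on the arrows of length at most $D_k$. For a pair at such a distance, there are at least $D_k^{2-2\sigma}$ possible arrows from a vertex of $G\cap[v-D_k,v]$ reached by $v$ to a vertex of $G\cap[u,u+D_k]$ that reaches $u$. All have length in $(D_k,D_{k+1}]$, so none has been revealed. By (2), the pair is broken with probability at most
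$$\exp\big(-\lambda D_k^{\,2-2\sigma-\alpha(1+3\sigma)}\big)\le\exp(-\lambda D_k^\sigma).$$
Let $A'_k$ be $A_k$ with all vertices of broken pairs removed. Then
$$\mathbb E|A_k\setminus A'_k|\le2nD_k^2\exp(-\lambda D_k^\sigma). \tag{3}$$

*Removing isolated vertices.* For $k<m-1$, let $A_{k+1}$ consist of those $v\in A'_k$ for which each of the intervals $[v-D_{k+1},v-3D_k)$ and $(v+3D_k,v+D_{k+1}]$ contains at least $D_{k+1}^{1-\sigma}$ elements of $A'_k$. No pair in $A'_k$ is broken, so $A_{k+1}$ has both required properties.

Cover $[n]$ by at most $2n/D_{k+1}$ intervals of length $D_{k+1}$. In each interval, only the first and the last $D_{k+1}^{1-\sigma}+3D_k+1$ elements of $A'_k$ can be removed. Hence
$$|A'_k\setminus A_{k+1}|\le20\,nD_k^{-\sigma}. \tag{4}$$
Choose $D$ so large that the right sides of (3) and (4), summed over all $k$, total at most $\delta n/4$.

*Finding a seed.* Let $A=A'_{m-1}$. Every $v\in A$ reaches every $u\in A$ with $v-u>3D_{m-1}$, and $D_{m-1}\le n^{1/(1+\sigma)}$. If $A$ has at least $\lceil\delta n/4\rceil$ elements, then its first $\lceil\delta n/4\rceil$ elements include a seed with probability at least $1-e^{-\delta C/4}$. When they do, all but $\lceil\delta n/4\rceil+3D_{m-1}$ elements of $A$ reach that seed.

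The expected number of anchored vertices that reach no seed is therefore at most
$$\delta n/2+1+3n^{1/(1+\sigma)}+ne^{-\delta C/4}.$$
This is at most $\delta n$ when $C$ is large. □

### 4.3 A constant factor

PROOF OF THEOREM 1(a). Let $\rho=\delta=\eta/4$ and $p=\eta/16$. Take $D$ and $C$ from Lemma 5 with $\lambda=1$, enlarging $C$ so that $C\ge D$. Choose $K$ so that
$$\rho c(K-1)\ge1\qquad\text{and}\qquad 2D\exp\big(-\rho c(K-1)D^{-\alpha}\big)\le\eta/4.$$
Put $y=x/K$ and
$$G=\{t\in[n]: t\text{ is a background repeat},\ q'_t\le y,\ R_t\ge\rho/y\}.$$
This set is $\mathcal B$-measurable. By Lemma 4(iii), given $\mathcal B$ the graph $\mathcal I$ satisfies (2) with $\lambda=\rho c(K-1)\ge1$.

Let $t$ be counted by $L_n(y)$. By Lemma 4(i) and (ii), it is a background repeat with $q'_t\le y$, and it reaches no seed. At least one of the following cases occurs.

1. *$t\notin G$.* Then $V_t^*<\rho$ by Lemma 4(iv). The expected number of such $t$ is at most $\rho n$.
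2. *$t\in G$, and one of $[t-D,t]$ and $[t,t+D]$ contains fewer than $pD$ elements of $G$.* Cover $[n]$ by at most $2n/D$ intervals of length $D$. Each contains at most $2pD$ such $t$, for a total of at most $4pn$.
3. *$t\in G$, and the arrow between $t$ and some other element of $G$ within distance $D$ is missing.* By the choice of $K$, the expected number of such $t$ is at most $\eta n/4$.
4. *$t$ is anchored and reaches no seed.* By Lemma 5, applied conditionally on $\mathcal B$, the expected number of such $t$ is at most $\delta n$.

The four bounds sum to $\eta n$. □

### 4.4 A factor close to one

When $K$ is near 1, short arrows are no longer likely to be present, and we need another source of anchored vertices. The next lemma finds them in $\mathcal A_K$. The one after it shows that, when novelty is rare, a poor item is seldom followed soon afterwards by a noticeably better one.

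For a 0–1 sequence $(X_t)$ that vanishes at negative times, define
$$m_t=\sum_{i\ge1}w_iX_{t-i},\qquad B_t=\sum_{j\le t}X_j\,T(t-j).$$
Thus $B_t$ is the total weight that future steps will give to the ones seen so far. Since $T(0)=1$ and $T(i-1)-T(i)=w_i$,
$$B_t-B_{t-1}=X_t-m_t. \tag{5}$$

**LEMMA 6.** *Let $w_i\asymp i^{-\alpha}$ with $1<\alpha<2$, and let $K>1$. There is $p_0\in(0,1)$ such that, for every integer $D\ge1$, each of the following events in $\mathcal A_K$ has probability at least $p_0$:*

- *$0$ is reached from at least $p_0D$ vertices of $[0,D]$;*
- *$0$ reaches at least $p_0D$ vertices of $[-D,0]$.*

PROOF. Positive constants $c_1,c_2,\dots$ depend only on $w$ and $K$. Let $X_t$ indicate that $t$ reaches 0, so that $X_0=B_0=1$. For $t\ge1$, we have $X_t=1$ exactly when
$$\min_{j<t:\,X_j=1}V_{t,j}\le K\min_{j<t:\,X_j=0}V_{t,j}.$$
Given the past, this has probability $Km_t/(1+(K-1)m_t)$. By (5),
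$$\mathbb E\big[K^{-(B_t-B_{t-1})}\mid\text{past}\big]=\frac{K^{m_t}}{1+(K-1)m_t}\le e^{-c_1m_t(1-m_t)},$$
where $c_1=\frac12(1-1/K)^2$. The inequality holds because the function $m\mapsto\log(1+(K-1)m)-m\log K$ vanishes at 0 and 1 and has second derivative at most $-2c_1$.

It follows that
$$K^{-B_t}\exp\Big(c_1\sum_{u=1}^tm_u(1-m_u)\Big)$$
is a nonnegative supermartingale starting at $1/K$. With probability at least $1-1/K$ it stays below 1 forever. On that event,
$$B_t\ge\frac{c_1}{\log K}\sum_{u=1}^tm_u(1-m_u)\qquad\text{for all }t. \tag{6}$$

Let $N(t)=\sum_{j<t}X_j$. If $j$ is the position of the $r$-th one, then $m_{j+1}\ge w_1$. Moreover, at least $r$ of the $2r$ positions preceding $j+1$ hold zeros, so $1-m_{j+1}\ge c_2r^{1-\alpha}$. Summing over $r\le N(t)$ in (6) gives
$$B_t\ge c_3N(t)^{2-\alpha}.$$
Now sum over $n\le t<2n$. By the definition of $B_t$,
$$c_3\,n\,N(n)^{2-\alpha}\le\sum_{t=n}^{2n-1}B_t\le N(2n)\,M(2n).$$
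Since $M(2n)=O(n^{2-\alpha})$, there is $c_4\le1$ such that
$$\frac{N(2n)}{2n}\ge c_4\Big(\frac{N(n)}n\Big)^{2-\alpha}.$$
Starting from $N(1)=1$, induction gives $N(2^k)\ge c_4^{1/(\alpha-1)}2^k$. Hence $N(n)\ge c_5n$ for all $n$, which proves the bound for the first event.

By translation invariance, the expected number of vertices of $[-D,0]$ reached from 0 equals the expected number of vertices of $[0,D]$ that reach 0. It is therefore at least $c_6D$. The number itself is at most $2D$, so it is at least $c_6D/2$ with probability at least $c_6/4$. □

**LEMMA 7.** *Suppose all weights are positive and $\varepsilon\le\frac12$. Let $K>1$ and $i\ge1$. There is $C_1=C_1(w,K,i)$ such that, for all $y>0$ and $n\ge i+1$,*
$$\sum_{t=1}^n\Pr[q_t\le y,\ q_{t+i}\ge Ky]\le C_1\big(2\varepsilon n+M(2n)\big).$$

PROOF. Let $H_u$ indicate that $q_u>y$. Since $J_u^*$ is independent of the past,
$$\sum_{u=1}^{2n}\mathbb E\big[H_u-H_{J_u^*}\big]\le\sum_{u=1}^{2n}T(2n-u)\,\mathbb EH_u\le M(2n).$$
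At a repeat step $u$, the winner of the race has quality at least $q_{J_u^*}$. So $H_u<H_{J_u^*}$ only if $u$ is novel, and therefore
$$\sum_{u=1}^{2n}\Pr\big[H_u=1,\ H_{J_u^*}=0\big]\le2\varepsilon n+M(2n). \tag{7}$$

Suppose that $q_t\le y$ and $q_{t+i}\ge Ky$, and put $u=t+i+1$. Consider the event that $u$ is a repeat, $J_u^*=t$, and $V_{u,t+i}<KV_u^*$. It is independent of the past, and its probability is at least a positive constant $1/C_1$. On this event,
$$V_{u,t+i}/q_{t+i}<V_u^*/y,$$
so no position of quality at most $y$ wins the race. Thus $H_u=1$ and $H_{J_u^*}=0$, and the lemma follows from (7). □

PROOF OF THEOREM 1(b). Put $K'=\sqrt K$, $y=x/K$ and $y'=x/K'$. Let $c>0$ satisfy $w_i\ge ci^{-\alpha}$ for all $i$. Take $p_0$ from Lemma 6 for $K'$, and set $\rho=p_0^3/14$. Define
$$G=\{t\in[n]: t\text{ is a background repeat},\ q'_t\le y',\ R_t\ge\rho/y'\}.$$
Given $\mathcal B$, the graph $\mathcal I$ satisfies (2) with $\lambda=\rho c(K'-1)$. Take $D$ and $C$ from Lemma 5 for this $\lambda$, with $p=p_0/2$ and $\delta=\eta p_0^2/8$.

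For $1\le t\le n-2D-1$, put $v=t+D+1$ and $W_t=[v-D,v+D]$. Let $E_t$ be the event that all three of the following hold:

- in $\mathcal A_{K'}$, the vertex $v$ reaches at least $p_0D$ vertices of $[v-D,v]$;
- in $\mathcal A_{K'}$, it is reached from at least $p_0D$ vertices of $[v,v+D]$;
- $V_v^*\ge\rho$, and at most $p_0D/2$ vertices $u\in W_t$ have $V_u^*<\rho$.

The first condition depends on the races at times in $(v-D,v]$, and the second on those in $(v,v+D]$. They are therefore independent. By Markov's inequality, the third fails with probability at most $\rho+6\rho/p_0\le p_0^2/2$. Hence $\Pr[E_t]\ge p_0^2/2$. The event $E_t$ involves only times after $t$, so it is independent of $q_t$.

Let $F_t$ be the event that every $u\in W_t$ is a real repeat with $q_u<y'$. On $F_t$, Lemma 4(i) shows that all these $u$ are background repeats with $q'_u<y'$. By Lemma 4(iv), the arrows of $\mathcal A_{K'}$ inside $W_t$ then belong to $\mathcal I$, and every $u\in W_t$ with $V_u^*\ge\rho$ belongs to $G$. So $v$ is anchored on $E_t\cap F_t$. It also reaches no seed, since $q_v<x$. Lemma 5 now gives
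$$\sum_t\Pr[E_t\cap F_t]\le\delta n.$$

If $q_t\le y$ and $F_t$ fails, then one of the next $2D+1$ steps is novel or has quality at least $K'y$. Apply Lemma 7 with factor $K'$ for each $i\le2D+1$. For some $C_2=C_2(w,K,D)$, we obtain
$$\frac{p_0^2}{2}\sum_{t=1}^{n-2D-1}\Pr[q_t\le y]\le\sum_t\Pr[\{q_t\le y\}\cap E_t]\le\delta n+C_2\big(\varepsilon n+M(2n)\big).$$
Consequently,
$$\mathbb E\,L_n(y)\le2D+1+\frac{\eta n}4+\frac{2C_2}{p_0^2}\big(\varepsilon n+M(2n)\big).$$
Choose $\varepsilon_0\le\frac12$ small. Then enlarge $C$, recalling that $n\ge C$ and $M(2n)=o(n)$. The right side is at most $\eta n$. □

## 5. SHORT MEMORY

Both parts of Theorem 3 follow from bounds on the expected number of times a single item is consumed. For a fixed item introduced at a positive time, let $X_t$ indicate that it is consumed at time $t$. Define $m_t$ and $B_t$ as in Section 4.4. After the item's introduction, let $\pi_t=\Pr[X_t=1\mid\text{past}]$.

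PROOF OF THEOREM 3(a). Let the item have quality $s$. All qualities are at least 1, so the denominator in the copying rule is at least $w_1$. Hence
$$\pi_t\le\min(1-\varepsilon,\ sm_t/w_1).$$
If the item was last consumed $i+1$ steps ago, then $m_t\le T(i)$. Also, $1-z\ge e^{-z/\varepsilon}$ for $0\le z\le1-\varepsilon$. After each consumption, the conditional probability that the item never returns is therefore at least $e^{-\Phi(s)/\varepsilon}$, where
$$\Phi(s)=\sum_{i\ge0}\min\big(1,\ sT(i)/w_1\big).$$

Since $\sum_iT(i)=\sum_iiw_i<\infty$, dominated convergence gives $\Phi(s)=o(s)$. So the item is consumed at most $e^{\Phi(s)/\varepsilon}\le C_3e^{bs}$ times in expectation, where $C_3=C_3(w,\varepsilon,b)$. If $y$ exceeds every quality in the history, then
$$\mathbb E\,\#\{t\in[n]:q_t\ge y\}\le\varepsilon nC_3\int_{[y,\infty)}e^{bq}\,d\nu(q).$$
The integral tends to zero as $y\to\infty$. □

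PROOF OF THEOREM 3(b). Let the item have quality $x$, and put $f(m)=xm/(1+(x-1)m)$. All other items have quality at least 1. For all $t\ge t_0(w,\varepsilon)$, we therefore have
$$\pi_t\le\frac{(1-\varepsilon)\,xm_t}{1-T(t)+(x-1)m_t}\le\Big(1-\frac\varepsilon2\Big)f(m_t). \tag{8}$$

Let $\theta=2(x-1)$. We claim that for all $m\in[0,1]$,
$$e^{\theta m}\big(1-f(m)(1-e^{-\theta})\big)\ge1. \tag{9}$$
To see this, put $g(z)=\log(1-m+me^z)$. Then (9) says that $g(\log x)-g(\log x-\theta)\le\theta m$. For all real $z$,
$$g'(z)=m+\frac{m(1-m)(e^z-1)}{1+m(e^z-1)}\le m+m(1-m)(e^z-1).$$
Integrating over $[\log x-\theta,\log x]$ bounds the difference by
$$\theta m+m(1-m)\big(x(1-e^{-\theta})-\theta\big).$$
The last factor is nonpositive, because $\theta/(1-e^{-\theta})\ge1+\theta/2=x$. This proves (9).

Put $\varphi_t=e^{-\theta B_t}\in(0,1]$ and $c'=\frac\varepsilon2(1-e^{-\theta})$. By (5), (8) and (9), for $t\ge t_0$,
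$$\mathbb E[\varphi_t-\varphi_{t-1}\mid\text{past}]\ge c'\,\pi_t\,\varphi_{t-1}. \tag{10}$$

Since $\theta\kappa<1$, there is $\zeta<1$ with $\theta M(k)\le\zeta\log k$ for all large $k$. As long as the item has been consumed at most $2k$ times, we have $B_t\le M(2k)$, because $T$ is nonincreasing. During that period $\varphi_t\ge(2k)^{-\zeta}$.

Let $k\ge t_0$ be large. Sum (10) from the item's $k$-th consumption to its $2k$-th, stopping at a finite horizon and letting the horizon grow. The expected number of consumptions in this period is at most $(2k)^\zeta/c'$. If $N$ is the item's total number of consumptions, it follows that
$$\Pr[N\ge2k\mid N\ge k]\le\frac{(2k)^\zeta}{c'k}\le\frac14$$
for all $k\ge k_1(w,\varepsilon,x)$. Hence
$$\mathbb EN\le k_1+\sum_{j\ge0}2^jk_14^{-j}=3k_1,$$
whenever the item was introduced.

In expectation, $\varepsilon\delta n$ items of quality $x$ are introduced by time $n$, so they occupy at most $3k_1\delta n$ steps. The expected number of repeats is $(1-\varepsilon)n$, and the claim follows with $C'=3k_1$. □

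## 6. CONCLUSIONS

Under the hybrid rule with independent random qualities, the tail of the recency weights governs whether rare good items take hold. For exponents between 1 and 2, the user keeps pace with the best items encountered, up to a factor that does not depend on the quality distribution and that approaches one when novelty is rare. For exponents above 2, sufficiently rare good items receive a negligible share of consumption, whatever fixed advantage they have.

Three questions remain. First, we do not know whether Theorem 1(a) holds at $\alpha=2$ for large $K$. Second, our constants are too large for numerical predictions about the datasets of [2], and the best dependence of $K$ on $\varepsilon$ and $\eta$ is open. Third, for $\alpha>2$ it would be interesting to determine which heavy-tailed quality distributions allow the quality consumed to grow without bound.

## 7. REFERENCES

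[1] M. Aizenman and C. M. Newman. Discontinuity of the percolation density in one dimensional $1/|x-y|^2$ percolation models. *Communications in Mathematical Physics*, 107:611–647, 1986.

[2] A. Anderson, R. Kumar, A. Tomkins, and S. Vassilvitskii. The dynamics of repeat consumption. In *WWW*, pages 419–430, 2014.

[3] A. R. Benson, R. Kumar, and A. Tomkins. Modeling user consumption sequences. In *WWW*, 2016.

[4] N. Berger. Transience, recurrence and critical behavior for long-range percolation. *Communications in Mathematical Physics*, 226, 2002.

[5] G. Bianconi and A.-L. Barabási. Bose–Einstein condensation in complex networks. *Physical Review Letters*, 86, 2001.

[6] J. Blath, A. González Casanova, N. Kurt, and D. Spanò. The ancestral process of long-range seed bank models. *Journal of Applied Probability*, 50, 2013.

[7] C. Borgs, J. Chayes, C. Daskalakis, and S. Roch. First to market is not everything: An analysis of preferential attachment with fitness. In *STOC*, 2007.

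[8] F. Chierichetti, R. Kumar, and A. Tomkins. Asymptotic behavior of sequence models. In *WWW*, pages 2824–2830, 2020.

[9] S. Dereich, C. Mailler, and P. Mörters. Nonextensive condensation in reinforced branching processes. *Annals of Applied Probability*, 27, 2017.

[10] H. Duminil-Copin, C. Garban, and V. Tassion. Long-range models in 1D revisited. arXiv:2011.04642, 2020.

[11] A. Garavaglia, R. van der Hofstad, and G. Woeginger. The dynamics of power laws: Fitness and aging in preferential attachment trees. *Journal of Statistical Physics*, 168, 2017.

[12] A. Hammond and S. Sheffield. Power law Pólya's urn and fractional Brownian motion. *Probability Theory and Related Fields*, 157, 2013.

[13] I. Hartarsky, F. Severo, and A. Teixeira. Weighted isoperimetry implies percolation. arXiv:2609.07768, 2026.

[14] J. F. C. Kingman. A simple model for the balance between selection and mutation. *Journal of Applied Probability*, 15:1–12, 1978.

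[15] S. M. Krone and C. Neuhauser. Ancestral processes with selection. *Theoretical Population Biology*, 51, 1997.

[16] D. H. U. Marchetti, V. Sidoravicius, and M. E. Vares. Oriented percolation in one-dimensional $1/|x-y|^2$ percolation models. *Journal of Statistical Physics*, 139, 2010.

[17] C. M. Newman and L. S. Schulman. One dimensional $1/|j-i|^s$ percolation models: The existence of a transition for $s\le2$. *Communications in Mathematical Physics*, 104:547–571, 1986.

[18] J. D. O'Brien and J. P. Gleeson. Memory-cognizant generalization to Simon's random-copying neutral model. arXiv:2102.11705, 2021.
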